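# Quantum Potts-Hopfield networks with hidden neurons: a storage advantage polynomial in the number of levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare classical and quantum associative memories that consist of $N$ neurons with $q$ levels, interact pairwise, and store the same random classical strings. For large perfect squares $q$ and $N\ge C\ln q$, we construct a Hebbian quantum network, with one third of its neurons hidden, that stores order $Nq^4/\ln q$ patterns behind extensive energy barriers. The ratio of the norm of its Hamiltonian to the barrier is polynomial in $q$. Under the same restriction, no classical network stores more than $O(Nq^2)$ patterns, for any learning rule and even with hidden neurons and transverse fields. No quantum network stores more than $O(Nq^4)$. When $N$ exceeds a fixed power of $q$, a cold bath acting on cells of three neurons retrieves every pattern, up to a small fraction of errors, from any cue with at most $1/16$ of its letters wrong. The retrieval time is independent of $N$, and at fixed $q$ the lifetime is exponential in $N$.

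## I. Introduction

Attractor neural networks hold information in the couplings of a many-body system and recall it by relaxation. Their main figure of merit is the storage capacity, the number of random patterns that can be made stable at once. For $N$ binary neurons with pairwise couplings it is proportional to $N$ [1–3]. With $q$-state Potts neurons it grows roughly as $Nq^2$ [4]. Rigorous lower bounds for both models rest on the energy barriers that surround the patterns [5,6].

Whether quantum networks can do better has been a recurring question. Fiorelli, Lesanovsky and Müller [7], building on Ref. [8], introduced an open quantum Potts-Hopfield network and singled out this question as the main one left open. For binary neurons, a Gardner-type calculation found that an extensive capacity survives a transverse field, but found no gain [9]. Much larger capacities are available for general quantum channels [10,11] and for pattern-dependent state preparation [12], where the device is not restricted to pairwise interactions.

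Closer to our setting, replica calculations indicate that quantum vector spins outperform classical ones [13]. They also indicate that continuous classical neurons on complex projective space have a capacity that grows rapidly with the dimension [14]. A signal-to-noise analysis of entangled patterns with four-spin interactions gives the same power of $N$ as classical four-spin networks [15]. We know of no proof of a polynomial separation in which the number of neurons, the number of levels, the interaction order and the task are the same on both sides.

Here we prove such a separation and determine its exponent. Let $q$ be a large perfect square, let $N\ge C\ln q$ be a multiple of three, and let $N/3$ of the neurons be hidden. Allow the norm of the Hamiltonian to exceed the barriers by at most a factor $q^k$, with $k\ge17$ fixed. The optimal capacities of classical and quantum pairwise networks then satisfy

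$$
c\,\frac{Nq^2}{\ln q}\le p_{\rm cl}\le C\,Nq^2,\qquad c\,\frac{Nq^4}{\ln q}\le p_{\rm qu}\le C\,Nq^4, \tag{1}
$$

with positive constants that depend only on $k$. The main result is the quantum lower bound. For $N$ above a fixed power of $q$ we also prove that a low-temperature Lindblad dynamics retrieves these patterns.

A coupling between two quantum neurons has $q^4$ real parameters, but basis states probe only $q^2$ of them. To reach the others, we let two visible neurons pin one hidden neuron to one of $q^2$ non-orthogonal states. These states cannot be distinguished reliably by a measurement, but their projectors are linearly independent. A coupling between two hidden neurons can therefore assign an arbitrary mean energy to each of the $q^4$ pairs of states. Strong pinning controls the fluctuations around these mean values, uniformly in $N$.

Non-orthogonal encodings of this kind are familiar from quantum fingerprinting [16] and from quantum relaxations of optimization problems [17]. The pinning is a perturbative gadget with extensive error, in the spirit of Ref. [18]. Verresen [19] used the opposite correspondence, obtaining qubit Hamiltonians from diagonal four-state interactions. Our upper bounds are counting arguments in the tradition of Refs. [20,21].

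## II. Potts-Hopfield networks and storage capacity

A network consists of $N$ neurons with Hilbert space $\mathbb C^q$. Of these, $m$ are visible and the rest are hidden. The patterns $\xi^1,\dots,\xi^p$ are independent and uniform in $[q]^m$, and they label basis states of the visible neurons. A Hamiltonian is *pairwise* if it is a sum of terms acting on at most two neurons, and *classical* if it is diagonal.

Let $\mathcal E_\xi[a,b]$ be the lowest energy in the subspace where the visible string is at Hamming distance between $am$ and $bm$ from $\xi$. The hidden neurons are unrestricted. Adapting Newman's criterion [5], we say that $H$ *stores* $\xi$ with barrier $\Delta>0$ if

$$
\mathcal E_\xi[\tfrac1{50},\tfrac18]\ \ge\ \mathcal E_\xi[0,\tfrac1{200}]+\Delta. \tag{2}
$$

We call $\|H\|/\Delta$ the *dynamic range*. The *capacity* of a class of networks is the largest $p$ for which, with probability at least $1/2$, some member of the class stores all $p$ patterns.

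We also use an operational notion. A procedure that maps a cue in $[q]^m$ to a random output *retrieves* $\xi$ if, for every cue within distance $m/16$ of $\xi$, the output is within distance $m/100$ of $\xi$ with probability at least $3/4$.

We next recall the classical Potts-Hopfield network [4], on $n$ sites with $Q$ states each. For $x\in[Q]^n$, let $\mathbf e_x\in\mathbb R^{nQ}$ have components $\delta_{a,x_i}$. Given independent uniform patterns in $[Q]^n$, the energy and the Hebbian couplings are

$$
E(x)=\mathbf e_x\cdot J\mathbf e_x,\qquad
J_{ia,jb}=-\frac{1-\delta_{ij}}{n}\sum_{\mu=1}^p\Big(\delta_{a,\xi_i^\mu}-\frac1Q\Big)\Big(\delta_{b,\xi_j^\mu}-\frac1Q\Big). \tag{3}
$$

**Lemma 1.** *For every $0<\eta<1/100$ there are $c,C>0$ with the following property. Suppose $Q\ge C$, $n\ge C\ln Q$ and $p\le cnQ^2/\ln Q$. Then, with probability at least $1-4e^{-n}$, we have $\|J\|\le24Q^2$, and for every pattern $\xi$ and every $x$ at distance $D\le n/4$ from it,*

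$$
\tfrac54D-\eta n\ \le\ E(x)+n\ \le\ 2D+\eta n, \tag{4}
$$

$$
\mathbf e_\xi\cdot J\mathbf e_x-E(x)\ \le\ -\tfrac14D+\eta n. \tag{5}
$$

Equation (4) describes a well around each pattern. Equation (5) says that, away from the bottom of the well, correcting a random site lowers the energy on average. Estimates of this type go back to Refs. [5,6]. Appendix A proves the version needed here.

Taking $Q=q$, $n=m$ and $\eta=1/200$ gives barriers $m/100$ and a dynamic range $O(q^2)$. This is the classical lower bound in Eq. (1).

## III. Quantum model

### A. Hamiltonian

From now on $q=\ell^2$, $Q=q^2$, $N=3n$ and $m=2n$, except in Theorem 1. We group the neurons into $n$ cells, each with two visible neurons and one hidden neuron. The two visible letters of a cell form one letter in $[Q]$. Visible strings and patterns are thus elements of $[Q]^n$.

Label the $q$ letters of a neuron by pairs in $[\ell]^2$. On $\mathbb C^\ell$ define, for $k<l$,

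$$
|\varphi_{kl}\rangle=\frac{|k\rangle+|l\rangle}{\sqrt2},\qquad |\varphi_{lk}\rangle=\frac{|k\rangle+i|l\rangle}{\sqrt2},
$$

$$
t_{kl}=|k\rangle\langle l|+|l\rangle\langle k|,\qquad t_{lk}=-i|k\rangle\langle l|+i|l\rangle\langle k|.
$$

For equal indices put $|\varphi_{kk}\rangle=|k\rangle$ and $t_{kk}=|k\rangle\langle k|-\frac12\sum_{l\ne k}(t_{kl}+t_{lk})$. These are a standard tomographic set of states and its dual basis. Direct substitution gives

$$
\langle\varphi_v|t_u|\varphi_v\rangle=\delta_{uv},\qquad \|t_u\|\le\ell\qquad(u,v\in[q]). \tag{6}
$$

Identify a hidden neuron with $\mathbb C^\ell\otimes\mathbb C^\ell$. For $a=(u,v)\in[Q]$ set $|\Phi_a\rangle=|\varphi_u\rangle|\varphi_v\rangle$ and $\tau_a=t_u\otimes t_v$. Then

$$
\langle\Phi_b|\tau_a|\Phi_b\rangle=\delta_{ab},\qquad \|\tau_a\|\le q. \tag{7}
$$

Write $\tau_{ia}$ for $\tau_a$ acting on the hidden neuron of cell $i$, and collect these operators in a vector $\boldsymbol\tau$.

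Each of the two visible neurons $i',i''$ of cell $i$ pins one tensor factor of the hidden neuron. With $\varphi_u=|\varphi_u\rangle\langle\varphi_u|$, let

$$
G_i=\sum_u|u\rangle\langle u|_{i'}\otimes\big[(1-\varphi_u)\otimes1\big]+\sum_v|v\rangle\langle v|_{i''}\otimes\big[1\otimes(1-\varphi_v)\big], \tag{8}
$$

and $G=\sum_iG_i$. The Hamiltonian is

$$
H=\Lambda G+\boldsymbol\tau\cdot J\boldsymbol\tau, \tag{9}
$$

with $J$ from Eq. (3). It is pairwise, and the learning rule is local and additive over patterns.

The Hamiltonian conserves the visible string. We call the subspace with visible string $x$ the *sector* $x$.

### B. Dissipative dynamics

The jump rates in Ref. [7] depend on the energy change of a transition. For a non-diagonal Hamiltonian this is implemented by energy filtering. We use the master equation of Refs. [22,23], with a Gaussian filter and no Lamb shift.

Let $\Pi_E$ be the spectral projectors of $H$ and let $T>0$ be the bath temperature. For a local operator $A$ define

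$$
\hat A(\omega)=\sum_{E,E'}g(\omega-E'+E)\,\Pi_{E'}A\Pi_E,\qquad g(\omega)=\frac{e^{-\omega^2/4T^2}}{(2\pi T^2)^{1/4}}. \tag{10}
$$

With the Glauber rate $\gamma(\omega)=(1+e^{\omega/T})^{-1}$, the state evolves under

$$
\mathcal L(\rho)=-i[H,\rho]+\sum_{i=1}^n\sum_{A\in\mathcal A_i}\int d\omega\,\gamma(\omega)\Big(\hat A(\omega)\rho\hat A(\omega)^\dagger-\tfrac12\{\hat A(\omega)^\dagger\hat A(\omega),\rho\}\Big). \tag{11}
$$

The family $\mathcal A_i$ consists of all operators $r^{-1/2}|\alpha\rangle\langle\alpha'|$, where $\alpha,\alpha'$ run over an orthonormal basis of an $r$-dimensional subsystem of cell $i$. Hence $\sum_{A\in\mathcal A_i}A^\dagger A=1$. The generator does not depend on the choice of basis, so the patterns enter it only through $H$.

Retrieval has two stages, as in a Boltzmann machine [24].

1. *Clamped stage.* The visible neurons are set to the cue and the hidden neurons start in an arbitrary state. The bath acts on the hidden neurons only, so $r=q$.
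2. *Released stage.* The bath acts on whole cells, so $r=q^3$. At the end the visible neurons are measured.

## IV. Effective $q^2$-state network

Fix $0<\eta\le1/5000$ and set

$$
M=24q^4,\qquad \Lambda=\frac{256M^2q^8}{\eta},\qquad \theta=\frac{\eta}{64\Lambda^2}. \tag{12}
$$

None of these depends on $N$. In this section we assume the conclusions of Lemma 1. In particular $\|J\|\le M$.

### A. Energy landscape

For any vector $\mathbf X$ of Hermitian operators,

$$
\sum_{i,a}(J\mathbf X)_{ia}^2\le M^2\sum_{i,a}X_{ia}^2. \tag{13}
$$

This follows by applying $J\otimes1$ to the vector with components $X_{ia}|\Psi\rangle$. In the same way $\|\boldsymbol\tau\cdot J\boldsymbol\tau\|\le Mq^4n$. Since $0\le G\le 2n$ and $|E(x)|\le Mn$, both $\|H\|$ and $\|H-E(x)\|$ are at most $3\Lambda n$.

**Lemma 2.** *In every sector $x$, and for every string $z\in[Q]^n$,*

$$
\pm\big(\boldsymbol\tau\cdot J\boldsymbol\tau-E(x)\big)\le\eta n+\frac{\Lambda G}{16},\qquad
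\pm\,\mathbf e_z\cdot J(\boldsymbol\tau-\mathbf e_x)\le\eta n+\frac{\Lambda G}{16}. \tag{14}
$$

*Proof.* Let $P_i$ project hidden neuron $i$ onto $\Phi_{x_i}$, and let $\bar P_i=1-P_i$. In this sector $\bar P_i\le G_i$. The operator $\tilde\tau_{ia}=\tau_{ia}-\delta_{a,x_i}$ has norm at most $2q$. By Eq. (7), $P_i\tilde\tau_{ia}P_i=0$, so

$$
\tilde\tau_{ia}=\tilde\tau_{ia}\bar P_i+\bar P_i\tilde\tau_{ia}P_i .
$$

Both operators in Eq. (14) have the form $\tilde{\boldsymbol\tau}\cdot\mathbf B$, with $\mathbf B=J(\boldsymbol\tau+\mathbf e_x)$ and $\mathbf B=J\mathbf e_z$ respectively. In both cases Eq. (13) gives $\sum B_{ia}^2\le4M^2q^4n$. Moreover $B_{ia}$ acts trivially on neuron $i$, because the diagonal blocks of $J$ vanish. For a unit vector $\Psi$ it follows that

$$
|\langle\tilde{\boldsymbol\tau}\cdot\mathbf B\rangle|\le4q\sum_{i,a}\|B_{ia}\Psi\|\,\|\bar P_i\Psi\|\le8Mq^4\sqrt{n\langle G\rangle}\le\eta n+\frac{16M^2q^8}{\eta}\langle G\rangle .
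$$

The last coefficient equals $\Lambda/16$. ∎

Let $D$ count the cells in which the visible string differs from a given pattern $\xi$. On the sectors with $D\le n/4$, Eqs. (4) and (14) give

$$
\tfrac54D-2\eta n\ \le\ H+n\ \le\ \tfrac{17}{16}\Lambda G+2D+2\eta n. \tag{15}
$$

These are operator inequalities, so they also cover entangled states of the hidden neurons.

### B. Equation of motion for the energy

A cold bath extracts energy whenever local operations can do so. This principle was developed for the mean energy in Ref. [25]. To obtain long lifetimes we need it for an exponential moment.

Let $K$ be $H$ plus a constant. In the clamped stage all operators may be restricted to one sector. Suppose that each $\mathcal A_i$ contains operators $r^{-1/2}S_{ib}$ with $\sum_bS_{ib}^\dagger S_{ib}=1$, and define

$$
\mathcal M_1=\sum_i\Big(\sum_bS_{ib}^\dagger KS_{ib}-K\Big),\qquad \mathcal M_2=\sum_{i,b}[K,S_{ib}]^\dagger[K,S_{ib}]. \tag{16}
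$$

Let $\mathcal T(X)$ be the average of $e^{iKt}Xe^{-iKt}$ over a centered Gaussian time $t$ of variance $1/(4T^2)$.

**Lemma 3.** *If $0<\theta\le1/(2T)$, then*

$$
e^{-\theta K/2}\mathcal L^\dagger(e^{\theta K})e^{-\theta K/2}\le2\theta Tn+\frac{\theta}{2r}\mathcal T(\mathcal M_1)+\frac{\theta^2}{4r}\big(\|\mathcal M_2\|+nT^2\big). \tag{17}
$$

The proof is in Appendix B. For our network the right-hand side can be bounded by a function of $K$ alone.

**Lemma 4.** *Let $0<T\le\eta/q^3$. The inequality*

$$
\mathcal L^\dagger(e^{\theta K})\le\frac{\theta}{8r}\,(48\eta n-K)\,e^{\theta K} \tag{18}
$$

*holds in the clamped stage on every sector $x$, with $K=H-E(x)$. It holds in the released stage on the sectors with $D\le n/4$, with $K=H+n$.*

*Proof.* In the clamped stage put $z=x$ and $|\chi_i\rangle=|\Phi_{x_i}\rangle$. In the released stage put $z=\xi$ and $|\chi_i\rangle=|\xi_i\rangle|\Phi_{\xi_i}\rangle$. Choose the basis defining $\mathcal A_i$ so that it contains $\chi_i$. In the released stage, choose all its vectors to have definite visible letters. Then $\mathcal L^\dagger(e^{\theta K})$ is block diagonal in the sectors.

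Take $S_{ib}=|\chi_i\rangle\langle b|$, with $b$ running over this basis. Resetting cell $i$ to $\chi_i$ replaces $G_i$ by $0$ and $\tau_{ia}$ by $\delta_{a,z_i}$. Hence $\mathcal M_1=-\Lambda G+2(\mathbf e_z-\boldsymbol\tau)\cdot J\boldsymbol\tau$. By Lemma 2, in sector $x$,

$$
\mathcal M_1\le-\tfrac34\Lambda G+2\big[\mathbf e_z\cdot J\mathbf e_x-E(x)\big]+4\eta n .
$$

In the clamped stage the bracket vanishes, and $K\le\frac{17}{16}\Lambda G+\eta n$. In the released stage we use Eq. (5) and the upper bound in Eq. (15). In both cases

$$
\mathcal M_1\le-K/4+7\eta n .
$$

The map $\mathcal T$ preserves order within each sector and fixes $K$. Thus $\mathcal T(\mathcal M_1)$ obeys the same bound.

In the commutators of $\mathcal M_2$ we may replace $K$ by $K_i=\Lambda G_i+2\sum_a\tau_{ia}(J\boldsymbol\tau)_{ia}$. By Cauchy–Schwarz,

$$
K_i^2\le F_i:=8\Lambda^2+8q^4\sum_a(J\boldsymbol\tau)_{ia}^2 .
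$$

The operator $F_i$ acts trivially on cell $i$, so

$$
\sum_b[K_i,S_{ib}]^\dagger[K_i,S_{ib}]\le2\sum_bS_{ib}^\dagger K_i^2S_{ib}+2K_i^2\le4F_i .
$$

Equation (13) now gives $\|\mathcal M_2\|\le32(\Lambda^2+M^2q^8)n\le64\Lambda^2n$. With Eq. (12) and $T\le\eta/r$, the first and last terms of Eq. (17) add up to at most $(\theta/2r)\,5\eta n$. This proves Eq. (18). ∎

## V. Results

### A. Limits on the capacity

We begin with the upper bounds, which set the classical baseline. They allow any learning rule.

**Theorem 1.** *Let $q\ge2$ and $N\ge m\ge200$. Suppose that one of the following holds with probability at least $1/2$.*

*(a) All $p$ patterns are stored, with dynamic range at most $R$, by some Hamiltonian in a fixed real vector space of dimension $d$.*

*(b) All $p$ patterns are retrieved by some member of a fixed family of procedures. The family is indexed by a subset of a ball of radius $R$ in a $d$-dimensional normed space. For each cue, the output distribution is 1-Lipschitz in the index, in total variation distance.*

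*Then*

$$
p\le40\,\frac{1+d\ln(1+12R)}{m\ln q}. \tag{19}
$$

*(c) Without any restriction on the dynamic range, the capacity of classical pairwise networks is at most $160N^3q^2/m$.*

*Proof.* Call a set of strings *gapped* if no two of its elements have distance in $[m/40,3m/25]$.

The strings stored by a fixed $H$ form a gapped set. Indeed, at such a distance the inner ball of Eq. (2) around either string lies in the shell around the other. Each of the two inner minima would then be strictly below the other.

Similarly, the strings that a fixed procedure retrieves, with the threshold $3/4$ relaxed to $7/12$, form a gapped set. Two strings at such a distance share a cue, whereas their target balls are disjoint.

We next bound the size of a gapped set $S$. Choose a maximal subset of $S$ whose mutual distances exceed $3m/25$. The balls of radius $m/40$ around its elements cover $S$, and the balls of radius $3m/50$ are disjoint. Up to radius $3m/50$, consecutive Hamming spheres grow by a factor of at least $15(q-1)\ge7q$. Since $\lfloor3m/50\rfloor-\lfloor m/40\rfloor\ge0.03m$,

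$$
|S|/q^m\le2(7q)^{-0.03m}\le q^{-m/40}.
$$

Suppose that, with probability at least $1/2$, all patterns lie in a single member of a fixed list of $\mathcal N$ gapped sets. Then $\mathcal Nq^{-mp/40}\ge1/2$, that is, $p\le40\ln(2\mathcal N)/(m\ln q)$.

In case (a), rescale so that $\Delta=1$ and $\|H\|\le R$. In both (a) and (b), the parameter set has a $1/6$-net of size at most $(1+12R)^d$. Passing to the nearest net point leaves a barrier of at least $2/3$, or a success probability of at least $7/12$. This proves Eq. (19).

In case (c), the stored set depends only on the signs of the differences between the $q^N$ diagonal entries of $H$. These are at most $q^{2N}/2$ linear forms on a space of dimension $d\le N^2q^2$. Any $L$ linear forms on $\mathbb R^d$ have at most $\sum_{j\le d}2^j\binom Lj\le(2L+1)^d$ sign patterns. Thus $\mathcal N\le q^{3Nd}$, which gives the claim. ∎

Classical pairwise Hamiltonians span a space of dimension at most $N^2q^2$, even after arbitrary one-neuron quantum terms are added. General pairwise Hamiltonians span a space of dimension at most $N^2q^4$. With $m=2N/3$ and $R=q^k$, part (a) gives both upper bounds in Eq. (1).

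Part (b) covers Glauber dynamics with single-neuron or cell updates, and also the driven Lindblad dynamics of Ref. [7]. Assume that the loading of the cue and the readout are fixed. Assume also that the couplings in units of temperature, the drive and the running time are polynomially bounded in $N$ and $q$. The generators are Lipschitz in these parameters with polynomial constants, and by Duhamel's formula so are the output distributions. After rescaling, $R$ is polynomial, and therefore

$$
p=O\!\left(Nq^2\,\frac{\ln(Nq)}{\ln q}\right). \tag{20}
$$

### B. Quantum storage

In the next two theorems $\eta$ is fixed as in Sec. IV, $\Lambda$ is given by Eq. (12), and the positive constants $c,C$ depend only on $\eta$.

**Theorem 2.** *Let $q\ge C$ be a perfect square, let $N=3n$ with $n\ge C\ln q$, and let $p\le cNq^4/\ln q$. With probability at least $1-4e^{-n}$, the pairwise Hamiltonian (9) stores all $p$ patterns with barrier $N/300$ and dynamic range at most $300\Lambda=O(q^{16})$.*

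*Proof.* Apply Lemma 1 with $Q=q^2$, and fix a pattern $\xi$. By Eq. (7), the state $\bigotimes_i|\xi_i\rangle|\Phi_{\xi_i}\rangle$ has mean energy $E(\xi)\le-n+\eta n$.

A visible string in the shell of Eq. (2) has $n/50\le D\le n/4$. Since $H$ is block diagonal, Eq. (15) bounds the energy on the whole shell from below by $-n+n/40-2\eta n$. The barrier is therefore at least $n/40-3\eta n\ge n/100$. Finally, $\|H\|\le3\Lambda n$. ∎

This completes the proof of Eq. (1). Half of the barrier survives any perturbation of norm at most $N/1200$, such as a weak uniform transverse field.

For $C\ln q\le N\ll q^2/\ln q$, Theorem 1(c) shows that the separation needs no assumption on the classical couplings. They may be arbitrary real numbers, and the classical barriers may be arbitrarily small.

### C. Retrieval and lifetime

**Theorem 3.** *In the setting of Theorem 2, assume also that $n\ge Cq^{32}$ and $0<T\le\eta/q^3$. With probability at least $1-4e^{-n}$ over the patterns, the following holds for every pattern $\xi$, every cue within distance $m/16$ of it, and every initial state of the hidden neurons.*

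*Run the clamped stage for a time of at least $24q\Lambda/\eta$, and the released stage for a time $t\ge8q^3/\eta$. Then the measured string is within distance $50\eta m$ of $\xi$, except with probability at most*

$$
3(1+nt)\,e^{-cn/q^{32}}. \tag{21}
$$

*Proof.* We work on the event of Lemma 1. By Eq. (12), $\theta\eta$ is a constant multiple of $q^{-32}$, so we may assume $\theta\eta n\ge1$. For all real $k$ we have $(49\eta n-k)e^{\theta k}\le\theta^{-1}e^{49\theta\eta n}$. Hence the right-hand side of Eq. (18) is at most

$$
-\kappa\big(e^{\theta K}-e^{49\theta\eta n}\big),\qquad \kappa=\frac{\theta\eta n}{8r}.
$$

Whenever this controls the derivative of $f(t)=\operatorname{tr}(\rho_te^{\theta K})$, we obtain

$$
f(t)\le e^{-\kappa t}f(0)+e^{49\theta\eta n}. \tag{22}
$$

*Clamped stage.* The state stays in the sector $x$ of the cue. With $K=H-E(x)$ we have $f(0)\le e^{3\theta\Lambda n}$. At the end of the stage, Eq. (22) gives $f\le2e^{49\theta\eta n}$.

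The cue has $D\le n/8$, so $E(x)+n\le n/4+\eta n$ by Eq. (4). With $K=H+n$, the released stage therefore starts from

$$
f(0)\le2e^{\theta(1/4+50\eta)n}.
$$

*Released stage.* Use a basis of each cell with definite visible letters. The state remains block diagonal in the sectors, and the evolution between jumps preserves each sector. Each jump changes $D$ by at most one. The total jump rate is at most $n$, by Eq. (B2).

Let $\Pi$ project onto $D\le n/4$. Let $\tilde\rho_t$ solve $\dot{\tilde\rho}=\Pi\mathcal L(\tilde\rho)\Pi$, with the same initial state as $\rho_t$. This keeps exactly the jump histories that never leave the ball, so $0\le\tilde\rho_t\le\rho_t$.

The discarded term $(1-\Pi)\mathcal L(\tilde\rho)(1-\Pi)$ is positive. Thus Eq. (22) applies to $f(t)=\operatorname{tr}(\tilde\rho_te^{\theta K})$, and

$$
f(t)\le3e^{\theta(1/4+50\eta)n}\quad(t\ge0),\qquad f(t)\le3e^{49\theta\eta n}\quad(t\ge8q^3/\eta).
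$$

Weight can leave the ball only from sectors with $D>n/4-1$. There Eq. (15) gives $K\ge(5/16-3\eta)n$. By the first bound on $f$,

$$
1-\operatorname{tr}\tilde\rho_t\le3nt\,e^{-\theta(1/16-53\eta)n}\le3nt\,e^{-\theta n/20}.
$$

On the sectors with $50\eta n\le D\le n/4$, Eq. (15) gives $K\ge60\eta n$. By the second bound on $f$, their weight in $\tilde\rho_t$ is at most $3e^{-11\theta\eta n}$.

In all remaining cases the number of wrong visible letters is at most $2D<50\eta m$. Adding the two error terms gives Eq. (21). ∎

For $n\ge q^{33}$ and large $q$, the protocol therefore retrieves all patterns in the sense of Sec. II, in a time $O(q^{17})$. The retrieved pattern persists up to times $\exp(cn/2q^{32})$.

Compared with Eq. (20), the gain in the number of retrievable patterns is of order $q^2/\ln N$. For $q$ of order $N^{1/34}$, this is a power of the system size.

## VI. Conclusions and Outlook

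At polynomial dynamic range and with hidden neurons, replacing classical pairwise couplings by quantum ones changes the capacity from $Nq^{2+o(1)}$ to $Nq^{4+o(1)}$, as $q$ grows through perfect squares. In this regime the question raised in Ref. [7] has a positive answer.

Theorem 1 also shows what such an advantage requires. At fixed $q$ and fixed dynamic range, every pairwise quantum network with a fixed fraction of visible neurons has capacity $O(N)$, so the number of levels is essential. Transverse fields added to diagonal couplings leave the exponent of $q$ unchanged, so the couplings themselves must be non-diagonal.

The advantage is measured per neuron, at an equal number of distinguishable levels. It comes from making all $q^4$ parameters of a coupling useful, and it is not an advantage per real parameter. The construction relies on non-orthogonal states, and we make no comparison with classical neurons that have a continuum of states. Our constants and the exponents $16$ and $32$ are not optimized, and the achievability proofs say nothing about $q=3$.

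Three questions remain open. The first is whether a polynomial advantage is possible with a dynamic range independent of $q$. The second is whether a bath that acts on single neurons retrieves the patterns in a time polynomial in $q$. The third is whether the factor $\ln q$ between the bounds in Eq. (1) can be removed.

## Appendix A: Energy landscape of the classical network

We prove Lemma 1. Put $\varepsilon=1/Q$, $\zeta=(\eta/6)^2$ and $c=\zeta^2/16$. Throughout, $Q$ and $n/\ln Q$ are large in terms of $\eta$. In particular $p\le nQ^2\le e^n$. We exclude four events, each of probability at most $e^{-n}$.

### 1. Norm of the couplings

Let $\mathcal Z$ be the $p\times nQ$ matrix with entries $\delta_{a,\xi_i^\mu}-\varepsilon$. For unit vectors $u,v$, the quantity $u\cdot\mathcal Zv$ is a sum of independent centered terms, one for each pair $(\mu,i)$. Their squared ranges add up to at most $2$. Hoeffding's inequality gives $\Pr(u\cdot\mathcal Zv>t)\le e^{-t^2}$.

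Take $1/4$-nets of the two unit spheres, of sizes at most $9^p$ and $9^{nQ}$. Then $\|\mathcal Z\|$ is at most twice the maximum of $u\cdot\mathcal Zv$ over the nets. Choosing $t^2=3(p+nQ)$ gives $\|\mathcal Z\|^2\le12(p+nQ)$, except with probability $e^{-n}$.

The matrix $-nJ$ is the difference between $\mathcal Z^{\mathsf T}\mathcal Z$ and its block diagonal part. Both are positive and have norm at most $\|\mathcal Z\|^2$. Hence $\|J\|\le24Q^2$.

### 2. Cross-talk

Fix $\nu$ and condition on $\xi=\xi^\nu$. Define

$$
V(x,x')=\frac1n\sum_{\mu\ne\nu}\sum_{i\ne j}(\delta_{x_i,\xi_i^\mu}-\varepsilon)(\delta_{x'_j,\xi_j^\mu}-\varepsilon).
$$

For fixed $x$, $V(x,x)$ is a sum of $p-1$ independent copies of

$$
y=\frac{w^2-(1-2\varepsilon)w-n\varepsilon(1-\varepsilon)}{n},\qquad w=Z-n\varepsilon,\quad Z\sim\mathrm{Bin}(n,\varepsilon).
$$

Here $Z$ is the number of sites at which $x$ agrees with the pattern in question. We have

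$$
\mathbb Ey=0,\qquad \mathbb Ey^2\le2\varepsilon^2,\qquad -\varepsilon-\frac1{4n}\le y\le \frac{w^2}{n}.
$$

*Lower bound.* Take $\beta=2\zeta^{-1}\ln Q$, so that $-\beta y\le1$. Since $e^u\le1+u+u^2$ for $u\le1$, we get $\mathbb Ee^{-\beta y}\le e^{2\beta^2\varepsilon^2}$. Markov's inequality gives $\Pr(V(x,x)<-\zeta n)\le Q^{-3n/2}$. A union bound over $x$ and $\nu$ yields, except with probability $e^{-n}$,

$$
V(x,x)\ge-\zeta n\quad\text{for all }x\text{ and }\nu. \tag{A1}
$$

*Upper bound.* Now take $\beta=2\ln Q$ and $\hat y=y\,\mathbf 1\{Z\le0.3n\}$. Since $y>0$ when $Z>0.3n$, we have $\mathbb E\hat y\le0$. We claim that

$$
\Pr(\beta\hat y\ge v)\le2\varepsilon^4e^{-1.2v}\qquad(v\ge1). \tag{A2}
$$

With $z=\sqrt{v/(\beta n)}$, the event requires $|w|\ge zn$ and $Z\le0.3n$.

If $z\le Q^{-0.1}$, Bernstein's inequality bounds its probability by

$$
2\exp\Big(-\frac{nz^2}{2(\varepsilon+z/3)}\Big)\le2\exp(-vQ^{0.1}/\beta).
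$$

This implies Eq. (A2) for large $Q$.

If $z>Q^{-0.1}$, the event requires $Z\ge zn$ and $z\le0.3$. Its probability is then at most $(e\varepsilon/z)^{zn}\le Q^{-0.85zn}$. Here $0.75\,zn\ln Q\ge1.25v$ and $0.1\,zn\ge0.1\sqrt{n/\beta}\ge4$, so Eq. (A2) follows again.

Integrating Eq. (A2) gives $\mathbb E[e^{\beta\hat y};\,\beta\hat y>1]\le12\varepsilon^4$. Therefore

$$
\mathbb Ee^{\beta\hat y}\le1+2\beta^2\varepsilon^2+12\varepsilon^4\le e^{3\beta^2\varepsilon^2}.
$$

If $x$ is at distance $D$ from $\xi$, the sum of the $p-1$ copies of $\hat y$ exceeds $D/2+\zeta n$ with probability at most $Q^{-D-\zeta n}$. Since $\sum_xQ^{-D}\le2^n$, the union over $x$ and $\nu$ has probability at most $p\,2^nQ^{-\zeta n}\le e^{-n}$.

Finally, no two patterns agree at $n/20$ or more sites, except with probability $p^2(20e\varepsilon)^{n/20}\le e^{-n}$. Outside this event, $D\le n/4$ implies $Z\le0.3n$ for every other pattern, so the truncation has no effect. We conclude that

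$$
V(x,x)\le D/2+\zeta n\quad\text{whenever }D\le n/4. \tag{A3}
$$

### 3. The well and its slope

Let $D\le n/4$ and $s=\sqrt\zeta$. Form a random string by choosing, independently at each site, $x_i$ with probability $s$ and $\xi_i$ otherwise. Averaging Eq. (A1) over this string gives

$$
-\zeta n\le(1-s)^2V(\xi,\xi)+2s(1-s)V(\xi,x)+s^2V(x,x).
$$

By Eq. (A3), $V(\xi,\xi)\le\zeta n$ and $V(x,x)\le n$. Hence $V(\xi,x)\ge-3\sqrt\zeta\,n$.

For strings $x,x'$ at distances $D,D'$ from $\xi$, the contribution of $\xi$ itself to $-\mathbf e_x\cdot J\mathbf e_{x'}$ is $(n-D)(n-D')/n$, up to an error of at most $2\varepsilon n+1\le\zeta n$. Thus

$$
\big|E(x)+n-2D+D^2/n+V(x,x)\big|\le\zeta n .
$$

Together with Eqs. (A1) and (A3), this gives Eq. (4). Likewise,

$$
\mathbf e_\xi\cdot J\mathbf e_x-E(x)\le-D\Big(1-\frac Dn\Big)+V(x,x)-V(\xi,x)+2\zeta n\le-\frac D4+3(\zeta+\sqrt\zeta)n,
$$

which gives Eq. (5). ∎

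## Appendix B: Equation of motion for the exponential moment

We prove Lemma 3. In this appendix $\Pi_E$ denotes the spectral projectors of $K$.

### 1. Distribution of the transferred energy

Consider any family of operators with $\sum_AA^\dagger A=1$, and put $W(\omega)=\sum_A\hat A(\omega)^\dagger\hat A(\omega)\ge0$. In $W(\omega)$, the term $\Pi_{E_1}A^\dagger\Pi_{E'}A\Pi_{E_2}$ has the coefficient

$$
g(\omega-\nu_1)\,g(\omega-\nu_2)=e^{-(E_1-E_2)^2/8T^2}\,g(\omega-\bar\nu)^2, \tag{B1}
$$

where $\nu_j=E'-E_j$ and $\bar\nu=(\nu_1+\nu_2)/2$. The first factor on the right is the action of $\mathcal T$. The second is the normal density with mean $\bar\nu$ and variance $T^2$. Therefore

$$
\int W\,d\omega=1,\qquad \int\omega W\,d\omega=\mathcal T\Big(\sum_AA^\dagger KA-K\Big), \tag{B2}
$$

$$
\int\omega^2W\,d\omega=\mathcal T\Big(\sum_A[K,A]^\dagger[K,A]\Big)+T^2. \tag{B3}
$$

For Eq. (B3) we used $\bar\nu^2=\nu_1\nu_2+(E_1-E_2)^2/4$. The last term drops out because it does not depend on $E'$, and summing over $E'$ and $A$ then forces $E_1=E_2$. For the same reason, for every real $\delta$,

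$$
\sum_A\int\hat A(\omega+\delta)^\dagger\hat A(\omega-\delta)\,d\omega=e^{-\delta^2/2T^2}. \tag{B4}
$$

### 2. Cooling inequality

Put $\delta=\theta T^2$. Completing the square in Eq. (10) gives the known shift identity for Gaussian filters [26],

$$
e^{\pm\theta K/2}\hat A(\omega)e^{\mp\theta K/2}=e^{\pm\theta\omega/2+\theta\delta/4}\hat A(\omega\pm\delta).
$$

The Hamiltonian part of $\mathcal L^\dagger$ annihilates $e^{\theta K}$. Write $X=\hat A(\omega+\delta)$ and $Y=\hat A(\omega-\delta)$. The contribution of cell $i$ to the left-hand side of Eq. (17) is $e^{\theta\delta/2}$ times

$$
I_i=\sum_{A\in\mathcal A_i}\int\gamma(\omega)\Big[e^{\theta\omega}X^\dagger X-\tfrac12(X^\dagger Y+Y^\dagger X)\Big]d\omega .
$$

The bracket equals

$$
(e^{\theta\omega}-\tfrac12)X^\dagger X-\tfrac12Y^\dagger Y+\tfrac12(X-Y)^\dagger(X-Y).
$$

By $\gamma\le1$ and Eqs. (B2) and (B4), the last term contributes at most $\theta^2T^2/2\le\theta T/4$. Shifting the integration variable in the other two terms gives

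$$
I_i\le\frac{\theta T}4+\int\psi(\omega)W_i(\omega)\,d\omega .
$$

Here $W_i$ is the density of the family $\mathcal A_i$, and

$$
\psi(\omega)=\gamma(\omega-\delta)\big(e^{\theta(\omega-\delta)}-1\big)+\tfrac12\big[\gamma(\omega-\delta)-\gamma(\omega+\delta)\big].
$$

Since $|\gamma'|\le1/(4T)$, the second term of $\psi$ is at most $\theta T/4$. For $u>0$ we have $\gamma(u)(e^{\theta u}-1)\le\theta ue^{-u/2T}\le\theta T$. For $u\le0$ we have $\gamma(u)\ge1/2$. Hence

$$
\psi(\omega)\le\tfrac54\theta T-\tfrac12(1-e^{\theta\omega})_+ .
$$

Using $1\le e^{\theta\delta/2}\le e^{1/8}$, we obtain

$$
e^{\theta\delta/2}I_i\le2\theta T-\frac12\int(1-e^{\theta\omega})_+\,W_i(\omega)\,d\omega .
$$

Let $W_i^S$ be the density of the family $\{S_{ib}\}_b$. By assumption $W_i\ge W_i^S/r$. We insert this, and then use $(1-e^{\theta\omega})_+\ge-\theta\omega-\theta^2\omega^2/2$, to find

$$
e^{\theta\delta/2}I_i\le2\theta T+\frac{\theta}{2r}\int\Big(\omega+\frac{\theta\omega^2}2\Big)W_i^S(\omega)\,d\omega .
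$$

Summing over $i$ and applying Eqs. (B2) and (B3) proves Eq. (17). ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Ann. Phys. **173**, 30 (1987).

[3] E. Gardner, J. Phys. A **21**, 257 (1988).

[4] I. Kanter, Phys. Rev. A **37**, 2739 (1988).

[5] C. M. Newman, Neural Networks **1**, 223 (1988).

[6] P. A. Ferrari, S. Martínez, and P. Picco, J. Stat. Phys. **66**, 1643 (1992).

[7] E. Fiorelli, I. Lesanovsky, and M. Müller, *Phase diagram of quantum generalized Potts-Hopfield neural networks*, New J. Phys. **24**, 033012 (2022), arXiv:2109.10140.

[8] P. Rotondo, M. Marcuzzi, J. P. Garrahan, I. Lesanovsky, and M. Müller, J. Phys. A **51**, 115301 (2018).

[9] L. Bödeker, E. Fiorelli, and M. Müller, *Optimal storage capacity of quantum Hopfield neural networks*, arXiv:2210.07894.

[10] M. Lewenstein, A. Gratsea, A. Riera-Campeny, A. Aloy, V. Kasper, and A. Sanpera, Quantum Sci. Technol. **6**, 045002 (2021).

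[11] A. Labay-Mora, E. Fiorelli, R. Zambrini, and G. L. Giorgi, *Theoretical framework for quantum associative memories*, arXiv:2408.14272.

[12] C. A. Trugenberger, *Complexity and precision in quantum associative retrieval*, arXiv:2611.21941.

[13] R. D. Barney, S. Bhattacharjee, V. Galitski, K. Agarwal, and I. Martin, *Quantum-stabilized patterns in a vector Hopfield network*, arXiv:2606.06597.

[14] V. Galitski, *High-capacity generalized Hopfield networks*, arXiv:2608.08226.

[15] Q. Hu, K. Agarwal, and I. Martin, *Associative memory for quantum entangled states*, arXiv:2609.28726.

[16] H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf, Phys. Rev. Lett. **87**, 167902 (2001).

[17] B. Fuller et al., *Approximate solutions of combinatorial problems via quantum relaxations*, arXiv:2111.03167.

[18] S. Bravyi, D. P. DiVincenzo, D. Loss, and B. M. Terhal, Phys. Rev. Lett. **101**, 070503 (2008).

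[19] R. Verresen, *Everything is a quantum Ising model*, arXiv:2301.11917.

[20] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[21] Y. S. Abu-Mostafa and J.-M. St. Jacques, IEEE Trans. Inf. Theory **31**, 461 (1985).

[22] E. Mozgunov and D. Lidar, Quantum **4**, 227 (2020).

[23] C.-F. Chen, M. J. Kastoryano, F. G. S. L. Brandão, and A. Gilyén, *Quantum thermal state preparation*, arXiv:2303.18224.

[24] D. H. Ackley, G. E. Hinton, and T. J. Sejnowski, Cognitive Science **9**, 147 (1985).

[25] C.-F. Chen, H.-Y. Huang, J. Preskill, and L. Zhou, *Local minima in quantum systems*, arXiv:2309.16596.

[26] C.-F. Chen and C. Rouzé, *Quantum Gibbs states are locally Markovian*, arXiv:2504.02208.
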